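\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{exm}{Example}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\rel}{\operatorname{rel}_{\chi}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\zero}{\boldsymbol{0}}

\title{\LARGE \bf A counting proof of the sign-symmetry theorem for discrete-time relay feedback systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Tong, Grussler and Chong on discrete-time relay feedback systems whose impulse response is summable and strictly decreasing on its infinite support. By this theorem, a unimodal self-oscillation that changes sign at most twice per period, whatever signs are given to its zeros, has equally many positive and negative samples. The proof adds the relay output to a shifted copy of itself and counts signs. It uses neither total positivity nor unimodality, holds for every summable nonnegative impulse response, and covers the open-loop and dead-zone forms of the theorem. Under the original assumptions, we also give short proofs of their absence theorem and period bounds, and we lower both of their upper bounds.
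\end{abstract}

\section{Introduction}

A relay in negative feedback with a linear system often oscillates, and PID-autotuning relies on this effect \cite{astrom}. Since the relay is an odd function, one expects such an oscillation to be positive for as long as it is negative. Symmetry is not automatic, however: symmetric relay loops can have asymmetric periodic solutions \cite{bernardo}.

The classical tools for predicting relay oscillations are the Tsypkin locus \cite{tsypkin} and describing functions, which also have sampled-data versions \cite[Chap.~9]{gelb}. Exact results in discrete time were obtained by Tong, Grussler and Chong \cite{tgc} for impulse responses that are summable and strictly decreasing on their infinite support. Their central result \cite[Thm.~1]{tgc} implies that unimodal self-oscillations with cyclic variation two are \emph{sign-symmetric}, i.e., a period contains as many positive as negative samples. From it they derive an absence theorem and bounds on the period. They extend these results to relays with a dead zone in \cite{tgc2}, and they bound amplitudes in more general Lur'e systems in \cite{tgc3}.

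Both \cite{tgc} and \cite{tgc2} work within total positivity \cite{karlin}. The proof in \cite{tgc} starts from a criterion of Grussler \cite{grussler} for a circulant matrix to preserve periodic unimodality. It verifies this criterion on minors of order two and concludes that the output of the loop is unimodal. This serves to locate two positive output samples, whose sum is then computed to be negative. Four relay patterns have to be distinguished.

In this paper, we keep the idea of adding two output samples, which is due to \cite{tgc}, and show that the samples need not be located. Suppose that the relay output $s$ has $p$ positive and $n<p$ negative samples per period. Then $s(t)+s(t+n+1)\geq 0$ for \emph{every} $t$, and a nonnegative impulse response preserves this inequality. After the sign inversion in the loop, each positive sample is therefore followed $n+1$ steps later by a negative one. Hence, the loop cannot return $p$ positive and only $n$ negative samples. This argument needs no information on the shape of the output and treats all relay patterns at once.

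For strictly decreasing impulse responses, we then recover the other two theorems of \cite{tgc} and their corollaries, mainly by one summation by parts. No result from the literature is used in our proofs. In particular, the invariance lemmas \cite[Lems.~1 and~2]{tgc} are neither needed nor reproved.

Section~\ref{sec:prelim} fixes the notation, Section~\ref{sec:prob} describes the loop, and Section~\ref{sec:var} describes the signals under study. The results are stated in Section~\ref{sec:main}, and Section~\ref{sec:concl} concludes. The appendix contains the proofs.

\section{Preliminaries}\label{sec:prelim}

We largely adopt the notation of \cite{tgc,tgc2}.

\subsection{Notations}

\subsubsection{Sets and sequences}
For integers $k\leq l$, let $(k:l):=\{k,\dots,l\}$. The summable real sequences on $\Z$ form $\ell_1$, and the $P$-periodic ones form $\ell_\infty(P)$. For $x\in\ell_\infty(P)$, the numbers of positive, negative and zero samples in one period are $P_p(x)$, $P_n(x)$ and $P_z(x)$. We call $x$ \emph{unimodal} if, on a suitable period, it is first nondecreasing and then nonincreasing. The rows of $k$ ones and of $k$ zeros are $\one_k$ and $\zero_k$, which are empty if $k=0$.

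\subsubsection{Functions}
The \emph{relay with dead zone} $\chi\geq0$ is
\[
\rel(v):=\begin{cases} 1, & v>\chi,\\ 0, & |v|\leq\chi,\\ -1, & v<-\chi.\end{cases}
\]
It acts on sequences sample by sample. For $\chi=0$ it is the \emph{ideal relay}, written $\sign$.

\subsection{Linear Time-Invariant Systems}

A stable causal system has an impulse response $g\in\ell_1$ that vanishes for $t<0$. It maps a bounded input $x$ to
\[
\mathcal{C}_g(x)(t):=\sum_{k\geq0}g(k)\,x(t-k),
\]
which is $P$-periodic whenever $x$ is.

\section{Problem Statement}\label{sec:prob}

We consider periodic solutions of the relay feedback system
\begin{equation}\label{eq:loop}
u=-\mathcal{C}_g(\rel(u)).
\end{equation}
A nonconstant periodic solution is called a \emph{self-oscillation}. Time shifts and the map $u\mapsto-u$ take solutions to solutions. For sign-symmetry we only require the following.

\begin{ass}\label{ass:pos}
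The impulse response $g\in\ell_1$ is nonnegative.
\end{ass}

The results on absence and on periods use the stronger hypothesis \cite[Assumption~1]{tgc}.

\begin{ass}\label{ass:dec}
There is an integer delay $P_d\geq0$ such that $g(t)=g_0(t-P_d)$, where $g_0\in\ell_1$ vanishes for $t<0$ and is strictly decreasing for $t\geq0$.
\end{ass}

Such a $g_0$ decreases to zero and so is positive for $t\geq0$. Thus, Assumption~\ref{ass:dec} implies Assumption~\ref{ass:pos}.

\section{Self-oscillations via variation}\label{sec:var}

Variation enters our analysis only as a description of the relay output.

\begin{defn}[Cyclic variation]
For $x\in\ell_\infty(P)$, let $S_c^+(x)$ be the largest number of sign changes around the cycle $\Z/P\Z$ that can be produced by replacing each zero of $x$ with $1$ or $-1$.
\end{defn}

\begin{ass}\label{ass:var}
The relay output of $u\in\ell_\infty(P)$ has cyclic variation $S_c^+(\rel(u))\leq2$.
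\end{ass}

In \cite{tgc,tgc2}, $S_c^+$ is computed by cutting the cycle open and repeating one entry, which gives at least the number defined here. Assumption~2 of those papers, which also asks for unimodality, therefore implies our Assumption~\ref{ass:var}. The following lemma unpacks the definition and corresponds to the list of patterns in \cite{tgc}.

\begin{lem}\label{lem:shape}
Let $u$ satisfy Assumption~\ref{ass:var}, and let $s=\rel(u)$ have $p\geq1$ positive and $n\geq1$ negative samples per period. Then, after a time shift,
\begin{equation}\label{eq:shape}
[s(1),\dots,s(P)]=[\one_p,\ \zero_a,\ -\one_n,\ \zero_b]
\end{equation}
with $a,b\in\{0,1\}$.
\end{lem}

\section{Main Results}\label{sec:main}

We first state the sign-symmetry theorem. We then turn to strictly decreasing impulse responses, without and with delay.

\subsection{Necessary conditions for self-oscillations}

As in \cite{tgc}, the theorem concerns the open loop. The output need not equal the input, and only their sign counts are compared.

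\begin{thm}\label{thm:sym}
Let $\chi\geq0$, let $g$ satisfy Assumption~\ref{ass:pos} and let $u\in\ell_\infty(P)$ satisfy Assumption~\ref{ass:var}. Put
\[
s=\rel(u),\qquad o=-\mathcal{C}_g(s),\qquad r=\rel(o).
\]
If $P_p(r)=P_p(s)$ and $P_n(r)=P_n(s)$, then
\[
P_p(s)=P_n(s).
\]
If moreover $P_z(s)=0$, then $P=2P_p(u)=2P_p(o)$.
\end{thm}

For $\chi=0$, the sequences $s$ and $r$ have the same sign counts as $u$ and $o$, so Theorem~\ref{thm:sym} contains \cite[Thm.~1]{tgc}. For general $\chi$ it contains \cite[Thm.~2]{tgc2}. A solution of \eqref{eq:loop} has $r=s$. Hence, under Assumptions~\ref{ass:pos} and~\ref{ass:var}, its relay output is sign-symmetric.

\subsection{Absence of self-oscillations}

In the absence of delay, \cite[Thm.~2]{tgc} and \cite[Thm.~3]{tgc2} exclude unimodal self-oscillations with cyclic variation two. No condition on the waveform is in fact needed.

\begin{thm}\label{thm:abs}
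Let $\chi\geq0$ and let $g$ satisfy Assumption~\ref{ass:dec} with $P_d=0$. Then $u=0$ is the only periodic solution of \eqref{eq:loop}.
\end{thm}

\subsection{Self-oscillations under time-delays}

We now consider the ideal relay and $P_d\geq1$. Following \cite{tgc}, let
\[
P_s:=\min\Big\{t\geq1:\ \sum_{k=0}^{t-1}g_0(k)>\sum_{k\geq t}g_0(k)\Big\}.
\]
For an integer $q\geq1$, let $s_q$ be the square wave with $s_q=1$ on $(0:q-1)$ and $s_q(t+q)=-s_q(t)$, and put $y_q:=\mathcal{C}_{g_0}(s_q)$.

\begin{thm}\label{thm:per}
Let $\chi=0$ and let $g$ satisfy Assumption~\ref{ass:dec} with $P_d\geq1$. Every self-oscillation $u\in\ell_\infty(P)$ that satisfies Assumption~\ref{ass:var} and $P\geq P_d$ obeys
\[
2P_d\leq P\leq 2(P_d+P_s-1).
\]
Such a $u$ with $P=2P_d$ exists if and only if $y_{P_d}(0)>0$. In that case $u$ is unimodal and, up to a time shift, $u=y_{P_d}$ and $\sign(u)=s_{P_d}$.
\end{thm}

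This contains \cite[Thm.~3]{tgc}, where the upper bound is $2(P_d+P_s)$. Next, we recover \cite[Cor.~1]{tgc} on coexisting oscillations. We state Assumption~\ref{ass:var} explicitly, as the proof in \cite{tgc} also relies on it.

\begin{cor}\label{cor:multi}
Let $\chi=0$ and let $g$ satisfy Assumption~\ref{ass:dec} with $P_d\geq1$. Suppose that some self-oscillation in $\ell_\infty(2P_d)$ satisfies Assumption~\ref{ass:var}. Then, whenever $P_d$ is an odd multiple of $q$, there is a unimodal self-oscillation with period $2q$ and sign pattern $s_q$.
\end{cor}

For convex $g_0$ and $P_d>1$, \cite[Cor.~2]{tgc} gives $P\leq4P_d+2$. This bound can be lowered as well.

\begin{cor}\label{cor:convex}
Under the hypotheses of Theorem~\ref{thm:per}, let $g_0$ also be convex on its support. Then
\[
2P_d\leq P\leq4P_d-2.
\]
\end{cor}

For every delay, each of our two upper bounds is attained by a first-order lag.

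\begin{exm}\label{exm:lag}
Let $\chi=0$ and $g_0(t)=\alpha^t$ for $t\geq0$, where $0<\alpha<1$. If $\alpha<1/2$, then $P_s=1$ and $y_{P_d}(0)\geq1-\alpha/(1-\alpha)>0$. So the period $2P_d=2(P_d+P_s-1)$ occurs.

For general $\alpha$, let $s(t)=s_q(t-1)$ and $y=\mathcal{C}_{g_0}(s)$. From $y(t)=\alpha y(t-1)+s(t)$ and $y(q)=-y(0)$ we get
\[
(1-\alpha)\,y(t)=1-\frac{2\alpha^t}{1+\alpha^q},\qquad t\in(0:q).
\]
Hence, $s$ is the sign of a solution exactly when some $\tau\in(1:q)$ satisfies $\tau+P_d\equiv q+1 \pmod{2q}$ and
\begin{equation}\label{eq:lag}
2\alpha^{\tau}<1+\alpha^q<2\alpha^{\tau-1}.
\end{equation}
Take $q=2P_d-1$ and $\tau=P_d$. At $\alpha=1$, the three members of \eqref{eq:lag} are equal and have derivatives $2P_d$, $2P_d-1$ and $2P_d-2$. Thus, \eqref{eq:lag} holds for $\alpha$ slightly below $1$, and the period $4P_d-2$ occurs.
\end{exm}

\begin{rem}
For $\alpha=0.9$ and $P_d=8$ we have $P_s=7$, so Theorem~\ref{thm:per} gives $P\leq28$. The plot for \cite[Example~2]{tgc} shows $P=30$ at this delay, which appears to be an error: for $q=15$, \eqref{eq:lag} forces $\tau=5$ and so $P_d\equiv11\pmod{30}$.
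\end{rem}

\section{Conclusion}\label{sec:concl}

For relay outputs with cyclic variation at most two, sign-symmetry follows from one shift and one count, provided that the impulse response is summable and nonnegative. Monotonicity of the impulse response is used only for the results on absence, existence and periods. The shift is chosen from the single negative run in a period, so oscillations with higher variation are not covered by this argument.

\appendix

\subsection{Auxiliary Results}

The two lemmas in this subsection are not used for Theorem~\ref{thm:sym}. In both, $g$ satisfies Assumption~\ref{ass:dec}, and we write
\[
w(k):=g_0(k-1)-g_0(k)>0,\qquad k\geq1.
\]
The first is Abel's summation by parts.

\begin{lem}\label{lem:abel}
Let $s$ be bounded, let $y=\mathcal{C}_{g_0}(s)$, and define $X$ on $\Z$ by $X(0)=0$ and $X(t)-X(t-1)=s(t)$. Then
\begin{equation}\label{eq:abel}
y(t)=\sum_{k\geq1}w(k)\big(X(t)-X(t-k)\big).
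\end{equation}
\end{lem}

\emph{Proof.} Insert $g_0(j)=\sum_{k>j}w(k)$ into $\sum_{j\geq0}g_0(j)s(t-j)$ and exchange the sums. The double series converges absolutely because $g_0\in\ell_1$. \hfill$\Box$

\begin{lem}\label{lem:square}
Let $\chi=0$ and let $P_d$ be an odd multiple of $q$. Then \eqref{eq:loop} has a solution with $\sign(u)=s_q$ if and only if $y_q(0)>0$. This solution is $u=y_q$, and it is unimodal.
\end{lem}

\emph{Proof.} Since $y_q(t+q)=-y_q(t)$, the only candidate is $u(t)=-y_q(t-P_d)=y_q(t)$. It is a solution exactly when $y_q>0$ on $(0:q-1)$. For $t$ in this range,
\[
y_q(t)-y_q(t-1)=2\sum_{j\geq0}(-1)^jg_0(t+jq)>0,
\]
because the terms alternate and decrease strictly in modulus. So $y_q$ rises for $q$ steps and then falls for $q$ steps, and its least value on $(0:q-1)$ is $y_q(0)$. \hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:shape}}

The nonzero samples of $s$ already change sign at least twice around the cycle. By Assumption~\ref{ass:var} they do so exactly twice, so they form one positive and one negative group. A block of zeros between equal signs, or a block of two or more zeros between opposite signs, could be filled in so as to add two sign changes. Hence, neither occurs. \hfill$\Box$

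\subsection{Proof of Theorem~\ref{thm:sym}}

Let $p=P_p(s)$ and $n=P_n(s)$, and suppose that $p\neq n$. Replacing $u$ by $-u$ if necessary, assume $p>n$. With $m:=n+1$, we claim that
\begin{equation}\label{eq:pair}
s(t)+s(t+m)\geq0\qquad\text{for all }t\in\Z.
\end{equation}
This is clear if $n=0$. Otherwise, by Lemma~\ref{lem:shape}, we may shift time so that $(1:n)$ is a negative run. On either side of it lie at most one zero and then at least $n+1$ ones. Thus, $s=1$ on $(n+2:2n+1)$ and on $(-n:-1)$. In other words, $s(t)=-1$ implies $s(t\pm m)=1$, which gives \eqref{eq:pair}.

Since $g\geq0$, applying $-\mathcal{C}_g$ to \eqref{eq:pair} yields
\[
o(t)+o(t+m)\leq0\qquad\text{for all }t\in\Z.
\]
So $o(t)>\chi$ implies $o(t+m)<-\chi$. As $t\mapsto t+m$ is injective on $\Z/P\Z$, we obtain
\[
p=P_p(r)\leq P_n(r)=n,
\]
a contradiction. Hence, $p=n$.

If $P_z(s)=0$, then $P=2p$ and $r$ has no zeros either. Therefore, $P_p(u)=P_p(o)=p$. \hfill$\Box$

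\subsection{Proof of Theorem~\ref{thm:abs}}

Let $u\neq0$ be a periodic solution. Then $s=\rel(u)\neq0$, and we may assume $P_p(s)\geq P_n(s)$. Take $X$ and $y=-u$ as in Lemma~\ref{lem:abel}. As in the usual proof of the cycle lemma \cite{dm}, we look at a maximum of the partial sums.

Since $X(\tau-P)\leq X(\tau)$ for all $\tau$, the maximum of $X$ over $\tau\leq0$ is attained, say at $t_0$. Let $t\leq t_0$ be the last time with $s(t)\neq0$. Then $X(t)=X(t_0)\geq X(t-k)$ for all $k\geq1$, and in particular $s(t)=1$. All terms in \eqref{eq:abel} are nonnegative and the first is positive. So $u(t)=-y(t)<0$, which contradicts $s(t)=1$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:per}}

Let $s=\sign(u)\neq0$. By Theorem~\ref{thm:sym} and Lemma~\ref{lem:shape}, we may assume \eqref{eq:shape} with $n=p\geq1$. With $X$ and $y$ as in Lemma~\ref{lem:abel}, the loop equation gives
\begin{equation}\label{eq:sw}
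s(t+P_d)=-\sign(y(t)).
\end{equation}
Put $h:=p+a$ and $h':=p+b$, so that $P=h+h'$. Passing to a shift of $-u$ exchanges $h$ and $h'$.

\emph{Lower bound.} The sequence $X$ is $P$-periodic and has its maximum $X(h)=p>X(0)$ at $h$. So $y(h)>0$ by \eqref{eq:abel}, and $s(h+P_d)=-1$ by \eqref{eq:sw}. Within $(h+1:h+P)$, $s$ is negative only on $(h+1:h+p)$. Since $1\leq P_d\leq P$, it follows that $P_d\leq p$. Hence,
\begin{equation}\label{eq:low}
P=2p+a+b\geq2P_d.
\end{equation}

\emph{Upper bound.} Suppose that $t:=h-P_d\geq P_s$. As $a\leq1\leq P_d$, we have $t\leq p$, so $s(t-k)=1$ for $0\leq k<P_s$. Therefore,
\[
y(t)\geq\sum_{k=0}^{P_s-1}g_0(k)-\sum_{k\geq P_s}g_0(k)>0.
\]
Now \eqref{eq:sw} gives $s(h)=-1$, contrary to \eqref{eq:shape}. Thus, $h\leq P_d+P_s-1$. The same holds for $h'$, and we add the two inequalities.

\emph{The case $P=2P_d$.} Equality in \eqref{eq:low} forces $p=P_d$ and $a=b=0$, so $s$ is a shift of $s_{P_d}$. Conversely, $s_{P_d}\in\ell_\infty(2P_d)$ has cyclic variation two. Lemma~\ref{lem:square} with $q=P_d$ now gives the remaining claims. \hfill$\Box$

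\subsection{Proof of Corollary~\ref{cor:multi}}

For $s=s_q$ and $t=0$, formula \eqref{eq:abel} reads
\[
y_q(0)=\sum_{k\geq1}w(k)\big(1-\dist(k-1,\,2q\Z)\big),
\]
where $\dist$ is the distance from a point to a set. If $q$ divides $P_d$, then $2P_d\Z\subseteq2q\Z$ and so $y_q(0)\geq y_{P_d}(0)$. The latter is positive by Theorem~\ref{thm:per}, and Lemma~\ref{lem:square} applies. \hfill$\Box$

\subsection{Proof of Corollary~\ref{cor:convex}}

We keep the notation of the proof of Theorem~\ref{thm:per}. By the symmetry between $h$ and $h'$, it suffices to show $h\leq2P_d-1$. Suppose that $h\geq2P_d$ and put $t:=h-P_d$. Then $h/2\leq t\leq p$ and $X(t)=t$.

Let $c_k:=X(t)-X(t-k)$ and $\overline w(k):=\sum_{j\geq0}w(k+jP)$. By \eqref{eq:abel} and the periodicity of $X$,
\[
y(t)=\sum_{k=1}^{P}\overline w(k)\,c_k.
\]
The weights $\overline w(k)$ are positive, and they are nonincreasing because $g_0$ is convex. Read backwards from $t$ over one period, $X$ falls to $0$, rises to $p$ and falls back to $X(t)$. So there is a $k_0\in(1:P)$ with $c_k\geq0$ for $1\leq k\leq k_0$ and $c_k\leq0$ for $k_0<k\leq P$. In both ranges, $\overline w(k)c_k\geq\overline w(k_0)c_k$. The sum of $X$ over a period is $p^2+ap=ph$, and therefore
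\[
y(t)\geq\overline w(k_0)\,(Pt-ph)\geq\overline w(k_0)\,\frac{h(a+b)}{2}.
\]
If $a=0$, then $y(t)\geq0$ and $s(h)=1$. If $a=1$, then $y(t)>0$ and $s(h)=0$. Both contradict \eqref{eq:sw}. \hfill$\Box$

\end{document}
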